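\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sch}{\mathcal{T}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\title{On the Convergence of Monte Carlo Exploring Starts\\ with Weighted Averages of Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo Exploring Starts (MCES) estimates values by averaging simulated returns and acts greedily on the estimates. Old returns come from obsolete policies, so it is natural to reweight or discard them. We determine when this is safe. Suppose that, at episode $t$, a return produced by the policy computed at episode $s$ has weight $w(s/t)$, and let $1/\Psi(z)=\int_0^1x^zw(x)\,dx$. Under mild regularity of $w$, initial-visit MCES converges on all stochastic shortest path problems with proper policies, under all schedules of policy improvement, if and only if $\Psi''$ is completely monotone. Equivalently, $w$ comes from the scale function of a L\'evy process without positive jumps. For example, Ces\`aro weights of order $\delta$ are safe exactly when $1\le\delta\le2$. If neither $\Psi''$ nor $-\Psi''$ is completely monotone, failure occurs even with uniform starts and policy improvement after every episode. In particular, discarding any fixed fraction of the oldest returns can keep MCES away from every optimal policy forever.
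\end{abstract}

\section{Introduction}

Monte Carlo Exploring Starts (MCES), or optimistic policy iteration, alternates between averaging simulated returns and choosing a greedy policy \cite[Chapter 5]{sb}. The difficulty in its analysis is that the average mixes returns from many different policies. An obvious response is to forget old returns, as large systems that train on recent games do \cite{silver}. For a fixed policy, every reasonable weighted average is consistent. One might therefore expect the choice of average to affect only the speed of the algorithm.

Existing results concern estimates that are updated by a stepsize recursion. Tsitsiklis \cite{tsi} proved convergence for discounted problems with uniform updates. Chen \cite{chen18} and Liu \cite{liu} treated stochastic shortest path problems. Liu also proved convergence under any fixed positive start distribution when the estimate is the plain sample average; that theorem is our starting point. Other positive results cover feed-forward problems \cite{wang}, first-visit updates with discount factor below $1/2$ \cite{df}, updates that are uniform over the actions of each state \cite{ov1}, and recursive averages of exact evaluations \cite{nc}. The counterexamples in \cite{bt,chen26,ov2} exploit unequal update rates of different components. To our knowledge, no result describes which averages can be used when all components are treated alike.

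In this paper, we answer this question for weights $w(s/t)$ that depend on the relative age of a return. The answer is expressed through
\begin{equation}\label{eq:Psi}
\Psi(z)=\Big(\int_0^1x^zw(x)\,dx\Big)^{-1}.
\end{equation}
We prove that convergence is guaranteed, for all problems with proper policies and all improvement schedules, if and only if $\Psi''$ is completely monotone (Theorems \ref{thm:conv} and \ref{thm:iff}). Sample averages and power weights, which can be computed by a stepsize recursion, form the degenerate case $\Psi''=0$. The full class is infinite-dimensional and consists of rescaled scale functions of L\'evy processes. The necessity proof improves the policy in batches. If $-\Psi''$ also fails to be completely monotone, we construct counterexamples in which the policy is improved after every episode (Theorem \ref{thm:every}). This covers every weight that discards a fixed fraction of the history. Thus Liu's theorem becomes false if the oldest one percent of the episodes is left out of the average, even with uniform starts. All results hold for both state values and action values.

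Section \ref{sec:pre} formulates the algorithm and collects preliminaries. Section \ref{sec:conv} proves convergence, and Section \ref{sec:nec} proves necessity. Section \ref{sec:every} treats improvement after every episode. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}. Two technical lemmas are proved in the Appendix.

\section{Problem formulation and preliminaries}\label{sec:pre}

\subsection{Markov decision problem}

We use the model of \cite{bt,liu}. There is a set $S$ of $n$ states, a finite action set $A$, and a cost-free terminal state $0$. Action $a$ at state $i$ costs $g(i,a)$. It leads to $j\in S$ with probability $P_{ij}(a)$, and to $0$ with the remaining probability. For a policy $\mu:S\to A$, let $J^\mu\in\R^n$ be the expected total cost, and let $J^*=\min_\mu J^\mu$.

\begin{assum}\label{as:proper}
Every policy is proper: it reaches $0$ with probability 1 from every state.
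\end{assum}

We call the problem \emph{discounted} if $\sum_{j\in S}P_{ij}(a)=\alpha<1$ for all $i,a$.

\subsection{Dynamic programming operators}

Write $T_\mu J=g_\mu+P_\mu J$ and $TJ=\min_\mu T_\mu J$, where minima and inequalities are componentwise. A policy is \emph{$\eta$-greedy} for $J$ if $T_\mu J\le TJ+\eta\one$, and \emph{greedy} if this holds with $\eta=0$.

Under Assumption \ref{as:proper}, there are a positive vector $\rho$ and $\beta<1$ with $P_\mu\rho\le\beta\rho$ for all $\mu$ \cite[Proposition 2.2]{bt}. Hence $T_\mu$ and $T$ are $\beta$-contractions for $\norm{J}_\rho=\max_i|J(i)|/\rho(i)$, with fixed points $J^\mu$ and $J^*$. Episode lengths have geometric tails, so returns have finite moments of all orders. Any policy that is greedy for a vector close enough to $J^*$ is optimal.

\subsection{Optimistic policy iteration with weighted averages}

A \emph{schedule} is an infinite set of integers $\Sch=\{1=t_0<t_1<\cdots\}$ with $\sup_jt_{j+1}/t_j<\infty$. These are the times at which the policy is recomputed. Let $\underline s$ be the last such time not exceeding $s$.

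Episode $s$ starts at a state $i_s$, drawn independently of the past from a fixed positive distribution $p$. It follows the policy $\mu_s=\mu_{\underline s}$ and has total cost $R_s$. Put $\chi_s(i)=1_{\{i_s=i\}}$, and let $\F_s$ be the history before episode $s$, including $\mu_s$. The policy $\mu_1$ is arbitrary. At each later $t\in\Sch$, the algorithm computes
\begin{equation}\label{eq:alg}
J_t(i)=\frac{\sum_{s<t}w(\underline s/t)\chi_s(i)R_s}{\sum_{s<t}w(\underline s/t)\chi_s(i)}
\end{equation}
and chooses any $\mu_t$ that is greedy for $J_t$. If the denominator is zero, $J_t(i)$ is arbitrary. The sample-average algorithm of \cite[Section 5]{liu} corresponds to $w=1$ and $\Sch=\{1,2,\dots\}$.

\begin{assum}\label{as:w}
The function $w:(0,1)\to[0,\infty)$ has integral 1, is right-continuous, is $C^2$ outside a finite set, and is positive near 1. Moreover, $w(x)\le C(x(1-x))^{\kappa-1}$ for some $C$ and some $\kappa\in(0,1]$.
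\end{assum}

Assumption \ref{as:w} is in force throughout the paper.

In the \emph{model-free version}, $p$ is a positive distribution on $S\times A$. Formula (\ref{eq:alg}) then defines action values $Q_t(i,a)$, and $\mu_t(i)$ minimizes $Q_t(i,\cdot)$. The operators $T_\mu Q(i,a)=g(i,a)+\sum_jP_{ij}(a)Q(j,\mu(j))$ are again affine, monotone and contractive, and $T_{\mu_t}Q_t=TQ_t$. Section \ref{sec:conv} therefore applies to both versions without change.

\subsection{Preliminaries}

Let $\gamma_{ts}=w(\underline s/t)/\sum_{r<t}w(\underline r/t)$ for $s<t$. Limits in $t$ are taken along $\Sch$. In each case considered below we will have
\begin{equation}\label{eq:mass}
\liminf_{t\to\infty}\frac1t\sum_{s<t}w(\underline s/t)>0 .
\end{equation}
By Assumption \ref{as:w}, this implies $\max_s\gamma_{ts}=O(t^{-\kappa})$.

\begin{lem}\label{lem:noise}
Suppose that (\ref{eq:mass}) holds. Let $e_s$ be martingale differences with $\mathbb E|e_s|^{4/\kappa}\le C_0$, and let $\eta>0$. For large $N$,
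\[
\mathbb P\Big(\sup_{t\ge N}\Big|\sum_{s<t}\gamma_{ts}e_s\Big|>\eta\Big)\le\frac CN ,
\]
where $C$ depends only on $C_0$, $\eta$ and the weights. In particular, the sums tend to 0 with probability 1.
\end{lem}

\begin{proof}
By the inequalities of Burkholder and Minkowski, the moment of order $4/\kappa$ of the sum is at most a constant times $(\sum_s\gamma_{ts}^2)^{2/\kappa}=O(t^{-2})$. Apply Markov's inequality and sum over $t\ge N$.
\end{proof}

In logarithmic time, averaging becomes convolution. Define
\[
k(u)=e^{-u}w(e^{-u})\quad(u>0),\qquad Kd(u)=\int_0^\infty k(v)d(u-v)\,dv .
\]
Then $k$ is a probability density with an exponential tail, and its Laplace transform is $1/\Psi$.

A function $f$ is \emph{completely monotone} if $(-1)^mf^{(m)}\ge0$ on $(0,\infty)$ for all $m\ge0$. By Bernstein's theorem, this means that $f$ is the Laplace transform of a positive measure on $[0,\infty)$. By Landau's theorem, a finite abscissa of convergence of such a transform is a singular point of it. See \cite[Chapters II and IV]{widder} for both results.

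We also use the two-sided exit formula \cite[Theorem 8.1]{kyp}. Let $X$ be a L\'evy process without positive jumps whose paths are not almost surely nonincreasing, and let $\psi(z)=\log\mathbb Ee^{zX_1}$. Its \emph{scale function} $W$ is positive, continuous and nondecreasing on $(0,\infty)$. It has Laplace transform $1/\psi(z)$ at every $z>0$ with $\psi(z)>0$. With the convention $W=0$ on $(-\infty,0]$,
\begin{equation}\label{eq:exit}
\mathbb P_x\big(X\text{ hits }x_2\text{ before entering }(-\infty,x_1]\big)=\frac{W(x-x_1)}{W(x_2-x_1)},\qquad x_1<x_2,\ x\le x_2 .
\end{equation}
The formula is usually stated for the open half-line; this form follows by continuity of $W$. For a pure positive drift, $W$ is constant on $(0,\infty)$ and the formula is trivial.

\begin{lem}\label{lem:scale}
\begin{enumerate}
\item[(1)] If $w$ vanishes near 0, then neither $\Psi''$ nor $-\Psi''$ is completely monotone.
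\item[(2)] $\Psi''$ is completely monotone if and only if $w(x)=x^\vartheta W(\log(1/x))$ for some $\vartheta\in\R$ and some scale function $W$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z_0\in[-\infty,0)$ be the abscissa of convergence of the Laplace transform of $k$. On $(z_0,\infty)$, the function $\Psi$ is analytic, positive and strictly increasing. If $\pm\Psi''$ is completely monotone, the theorems of Bernstein and Landau give $\pm\Psi''(z)=\int e^{-zu}\nu(du)$ for all $z>z_0$, with $\nu\ge0$.

Suppose that $z_0=-\infty$. If the sign is minus or $\nu=0$, then $\Psi$ is concave, positive and nonconstant on $\R$. Otherwise $\Psi'(z)\to-\infty$ as $z\to-\infty$. Both are impossible, so $z_0$ is finite. This proves (1).

Now take the plus sign. Put $q=\Psi(z_0+)\ge0$ and $\psi(z)=\Psi(z_0+z)-q$. Integrating twice,
\[
\psi(z)=\Psi'(z_0+)z+\int_{[0,\infty)}\frac{e^{-zu}-1+zu}{u^2}\,e^{-z_0u}\nu(du),
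\]
where the fraction equals $z^2/2$ at $u=0$. This is the L\'evy--Khintchine formula of a process without positive jumps, and $\psi>0$ on $(0,\infty)$. Let $W$ be its scale function. The transform of $\tilde k(u)=e^{-z_0u}k(u)$ is $1/(\psi+q)$, so $W=\tilde k+q\,\tilde k*W$ almost everywhere.

If $q>0$, then $\int\tilde k=1/q$, and monotonicity of $W$ gives
\[
\tilde k(u)\ge W(u)\Big(1-q\int_0^u\tilde k\Big)=qW(u)\int_u^\infty\tilde k .
\]
Hence $\int_u^\infty\tilde k$ decays exponentially, contrary to the definition of $z_0$. So $q=0$ and $\tilde k=W$, everywhere by one-sided continuity. This is the stated form, with $\vartheta=-z_0-1$. Conversely, that form gives $\Psi(z)=\psi(z+\vartheta+1)$, and $\psi''$ is completely monotone by the L\'evy--Khintchine formula.
\end{proof}

\section{Convergence analysis for scale function weights}\label{sec:conv}

In this section $w(x)=x^\vartheta W(\log(1/x))$. Condition (\ref{eq:mass}) holds, because $w$ is positive and continuous, and $\underline s/t$ stays in a compact subset of $(0,1)$ when $t/4\le s\le t/2$.

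The proofs in \cite{tsi,liu} control the residual $TJ_t-J_t$ by applying the concavity of $T$ to a one-step recursion. No such recursion is available here. We replace it by a sign pattern of the inverse of the averaging matrix. The pattern is related to the classical fact that inverses of potential matrices are $M$-matrices \cite{dms}. Put $\tau_j=\log t_j$.

\begin{lem}\label{lem:sign}
There are numbers $b_{jr}$, for $j\ge0$ and $1\le r\le j+1$, such that $b_{jr}\ge0$ whenever $r\ne j$ and
\[
\sum_rb_{jr}W(\tau_r-\tau_i)=1_{\{i=j\}}\qquad\text{for all }i,j\ge0 .
\]
\end{lem}

\begin{proof}
Set $b_{01}=1/W(\tau_1-\tau_0)$. For $j\ge1$, start $X$ at $\tau_j$ and let $\sigma$ be the hitting time of $\{\tau_0,\dots,\tau_{j-1},\tau_{j+1}\}$. Put $\pi_r=\mathbb P(\sigma<\infty,\,X_\sigma=\tau_r)$. By (\ref{eq:exit}), $\pi_{j+1}>0$.

Fix $i<j$. After entering $(-\infty,\tau_i]$, the process cannot rise above $\tau_i$ without hitting $\tau_i$. So on $\{X_\sigma>\tau_i\}$ it stays above $\tau_i$ up to time $\sigma$. The strong Markov property and (\ref{eq:exit}), with $x_1=\tau_i$ and $x_2=\tau_{j+1}$, now give
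\[
\sum_r\pi_rW(\tau_r-\tau_i)-W(\tau_j-\tau_i)=0 .
\]
For $i=j$ the left side equals $\pi_{j+1}W(\tau_{j+1}-\tau_j)$, and for $i>j$ it is zero. The term $r=0$ always vanishes. We can therefore take $b_{jr}=(\pi_r-1_{\{r=j\}})/(\pi_{j+1}W(\tau_{j+1}-\tau_j))$.
\end{proof}

For $w=1$, the next lemma is the familiar fact from online learning that following the leader never beats the best fixed action.

\begin{lem}\label{lem:leader}
Let $Y_s$ be vectors and $X_t=\sum_{s<t}\gamma_{ts}Y_s$. Let $F$ be a real function, and let $\ell_t\ge F$, $t\in\Sch$, be affine functions with $\ell_t(X_t)=F(X_t)$ for $t>1$. Then
\[
F(X_t)\le\sum_{s<t}\gamma_{ts}\,\ell_{\underline s}(Y_s),\qquad t\in\Sch,\ t>1 .
\]
\end{lem}

\begin{proof}
Let $\bar Y_j$ be the mean of $Y_s$ over $t_j\le s<t_{j+1}$, and let $m_j=t_j^\vartheta(t_{j+1}-t_j)$. With $M_r=\sum_jW(\tau_r-\tau_j)m_j$, we have $M_rX_{t_r}=\sum_jW(\tau_r-\tau_j)m_j\bar Y_j$. Lemma \ref{lem:sign} gives $m_j=\sum_rb_{jr}M_r$ and $m_j\bar Y_j=\sum_rb_{jr}M_rX_{t_r}$. Hence
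\[
m_j\,\ell_{t_j}(\bar Y_j)=\sum_rb_{jr}M_r\,\ell_{t_j}(X_{t_r})\ge\sum_rb_{jr}M_rF(X_{t_r}),
\]
because $\ell_{t_j}(X_{t_r})=F(X_{t_r})$ at the only index, $r=j$, where $b_{jr}$ can be negative. Multiply by $W(\tau_l-\tau_j)$ and sum over $j<l$. The $l\times l$ matrices $(b_{jr})$ and $(W(\tau_r-\tau_j))$ are inverses of each other, so the right side becomes $M_lF(X_{t_l})$. Divide by $M_l$.
\end{proof}

Define $Y_s\in\R^{2n}$ and its averages by
\begin{equation}\label{eq:HZ}
Y_s=\Big(\frac{\chi_s(i)R_s}{p(i)},\frac{\chi_s(i)}{p(i)}\Big)_{i\in S},\qquad X_t=(H_t,Z_t)=\sum_{s<t}\gamma_{ts}Y_s .
\end{equation}
Then $\mathbb E[Y_s|\F_s]=(J^{\mu_s},\one)$, and $J_t=H_t/Z_t$ componentwise when $Z_t>0$. Under Assumption \ref{as:proper}, Lemma \ref{lem:noise} shows that, with probability 1,
\begin{equation}\label{eq:avg}
Z_t\to\one,\qquad J_t-\sum_{s<t}\gamma_{ts}J^{\mu_s}\to0 .
\end{equation}
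The residual is not a concave function of $(H,Z)$. A small quadratic correction makes it one.

\begin{lem}\label{lem:res}
Under Assumption \ref{as:proper}, the residual $c_t=TJ_t-J_t$ satisfies $\limsup_tc_t\le0$ with probability 1.
\end{lem}

\begin{proof}
Fix $i\in S$ and $\eps>0$. Let $B=1+\max_\mu\norm{J^\mu}_\infty$ and $\mathcal B=[-B,B]^n\times[1/2,2]^n$. By (\ref{eq:avg}), $X_t\in\mathcal B$ eventually. With $|\cdot|$ the Euclidean norm, put
\[
F_\mu(H,Z)=\big(T_\mu(H/Z)-H/Z\big)(i)-\eps|H|^2-\Lambda|Z-\one|^2 .
\]
The first term is affine in $H$ and has bounded second derivatives on $\mathcal B$. So for $\Lambda$ large, every $F_\mu$ is concave on $\mathcal B$. The tangent planes of all the $F_\mu$ at all points of $\mathcal B$ form a compact family. Let $F$ be their pointwise minimum on $\R^{2n}$. Then $F=\min_\mu F_\mu$ on $\mathcal B$.

If $X_t\in\mathcal B$, let $\ell_t$ be the tangent plane of $F_{\mu_t}$ at $X_t$. Since $\mu_t$ is greedy, $\ell_t(X_t)=F(X_t)$. Otherwise, choose a member of the family that attains $F(X_t)$. Let $\ell_1$ be any member. The slopes are bounded and $\ell_{\underline s}$ is $\F_s$-measurable. Lemmas \ref{lem:leader} and \ref{lem:noise} therefore give
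\[
F(X_t)\le\sum_{s<t}\gamma_{ts}\,\ell_{\underline s}(J^{\mu_s},\one)+o(1).
\]
Since $T_\mu J^\mu=J^\mu$, the tangent plane of $F_\mu$ at $(H,\one)$ takes the value $\eps(|H-J^\mu|^2-|J^\mu|^2)\le4nB^2\eps$ at $(J^\mu,\one)$. Continuity and $Z_t\to\one$ yield $\limsup_t\ell_t(J^{\mu_t},\one)\le4nB^2\eps$. Also $F(X_t)=c_t(i)-\eps|H_t|^2+o(1)$. Hence $\limsup_tc_t(i)\le5nB^2\eps$. Let $\eps\to0$ along a sequence.
\end{proof}

\begin{thm}\label{thm:conv}
Suppose that $\Psi''$ is completely monotone and Assumption \ref{as:proper} holds. For every schedule and every positive start distribution, $J_t\to J^*$ with probability 1. In the model-free version, $Q_t$ converges to the optimal action values with probability 1.
\end{thm}

\begin{proof}
Lemma \ref{lem:scale} shows that the results of this section apply. We use the weighted-norm estimate of \cite{liu}:
\[
J^{\mu_t}-TJ_t=\sum_{m\ge1}P_{\mu_t}^mc_t\le\frac{\beta}{1-\beta}\norm{\max(c_t,0)}_\rho\,\rho .
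\]
By Lemma \ref{lem:res}, $0\le J^{\mu_t}-J^*\le TJ_t-TJ^*+o(1)$. Together with (\ref{eq:avg}), this gives
\[
\limsup_t\norm{J_t-J^*}_\rho\le\limsup_t\norm{J^{\mu_t}-J^*}_\rho\le\beta\limsup_t\norm{J_t-J^*}_\rho .
\]
These quantities are finite, so they vanish.
\end{proof}

\section{Necessity of the condition on the weights}\label{sec:nec}

We say that the algorithm \emph{fails} on a problem if, with positive probability, $\mu_t$ is nonoptimal for all large $t$. We require this in both versions of the algorithm, and for every positive start distribution, initial policy and tie-breaking rule. On that event the estimates do not converge to the optimal values.

We first remove the noise. Given $w$ and $\Sch$, call a discounted problem a \emph{trap} if there are $\eta>0$ and a bounded sequence $U_s^\circ\in\R^n$ with the following property for all large $N\in\Sch$. Suppose that
\[
U_s=U_s^\circ\quad(s<N),\qquad U_s=J^{\mu_{\underline s}}\quad(s\ge N),\qquad \bar J_t=\sum_{s<t}\gamma_{ts}U_s,
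\]
and that $\mu_t$ is $\eta$-greedy for $\bar J_t$ at every $t\in\Sch$ with $t\ge N$. Then none of these policies $\mu_t$ is optimal.

The next lemma follows the usual pattern for attraction with positive probability in stochastic approximation \cite{benaim}, which is also used in \cite{chen26}.

\begin{lem}\label{lem:trap}
Suppose that (\ref{eq:mass}) holds and a trap exists. Then the algorithm fails on a problem satisfying Assumption \ref{as:proper}.
\end{lem}

\begin{proof}
Let $\eps=\eta/4$. Add two states $+$ and $-$, with costs $\eps$ and $-\eps$ under every action. From either of them, the next state is uniform on $\{+,-,0\}$. Redirect the termination probability $1-\alpha$ of each old state to this uniform distribution. All policies remain proper. At old states, neither the values nor the comparisons between actions change. However, under any policy, a return from an old state now lies within $\eps$ of any prescribed number with positive probability.

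For an old state $i$, in the notation (\ref{eq:HZ}),
\begin{align*}
H_t(i)-\bar J_t(i)={}&\sum_{s<N}\gamma_{ts}\frac{\chi_s(i)}{p(i)}\big(R_s-U_s(i)\big)+\sum_{s<N}\gamma_{ts}\Big(\frac{\chi_s(i)}{p(i)}-1\Big)U_s(i)\\
&+\sum_{N\le s<t}\gamma_{ts}\Big(\frac{\chi_s(i)R_s}{p(i)}-U_s(i)\Big).
\end{align*}
Split $Z_t(i)-1$ in the same way into an early part, $s<N$, and a late part.

Fix a small $\eps'>0$ and take $N$ large. By Lemma \ref{lem:noise}, there is a sequence of starts $i_1,\dots,i_{N-1}$ for which the second sum and the early part of $Z_t(i)-1$ have modulus at most $\eps'$, for all $t\ge N$ and all old $i$. With positive probability these starts occur, and $|R_s-U_s(i_s)|\le\eps$ whenever $s<N$ and $i_s$ is old. The first sum then has modulus at most $\eps Z_t(i)$. Now apply Lemma \ref{lem:noise} conditionally on $\F_N$. With conditional probability at least $1/2$, all the late sums stay below $\eps'$ in modulus.

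On the resulting event, $|J_t(i)-\bar J_t(i)|\le2\eps$ for all old $i$ and all $t\ge N$, provided $\eps'$ is small. So $\mu_t$ is $\eta$-greedy for $\bar J_t$, and the trap property applies. For the model-free version, replace $U_s(i)$ by $g(i,a)+\sum_jP_{ij}(a)U_s(j)$ throughout.
\end{proof}

Next we turn the failure of complete monotonicity into a test function. This is in the spirit of Courr\`ege's characterization of L\'evy operators by the positive maximum principle \cite{cour}.

Call a smooth function $f$, on the line or on a circle, a \emph{well} if
\[
f(0)=0<f''(0)\qquad\text{and}\qquad\inf_{|u|\ge\eps}f(u)>0\quad\text{for all }\eps>0 .
\]
A well is strictly convex near 0 and bounded below by a positive constant elsewhere. This gives the following stability property.
\begin{enumerate}
\item[(S)] Let $f$ be a well, and let smooth $f_m\to f$ uniformly and in $C^2$ near 0. Then there are $u_m,c_m\to0$ such that $f_m(\cdot+u_m)-c_m$ is a well for large $m$. If $f_m'(0)=0$, then $u_m=0$.
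\end{enumerate}
Let $\mathcal D$ be the set of smooth functions $d$ on $\R$ that equal a constant $d(\infty)$ outside a compact set. A \emph{probe} is a function $d\in\mathcal D$ for which $Kd$ is a well.

\begin{lem}\label{lem:probe}
\begin{enumerate}
\item[(1)] There are uniformly bounded probes $d_m$ with $d_m\to0$ pointwise and $d_m(\infty)\to1$.
\item[(2)] If $\Psi''$ is not completely monotone, there are probes with $d(0)=-1$ and $d(\infty)>0$ arbitrarily small. If $-\Psi''$ is not completely monotone, there is a probe with $d(0)=1$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Take a well $f\in\mathcal D$ with $f(\infty)=1$. The functions $\int k(v)f(\cdot-v/m)\,dv$ converge to $f$ in $C^2(\R)$. By (S), we can take $d_m(u)=f(u/m+u_m)-c_m$.

(2) Suppose that $(-1)^m\Psi^{(m+2)}(z)<0$ for some $m\ge0$ and $z>0$. For small $\eta>0$, the function
\[
d_1(u)=\big((-1)^m\partial_z^{m+2}+\eta\,\partial_z^2\big)\big[\Psi(z)e^{zu}\big]
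\]
has $d_1(0)<0$. Since $K$ maps $\Psi(z)e^{zu}$ to $e^{zu}$,
\[
Kd_1(u)=u^2\big((-u)^m+\eta\big)e^{zu}.
\]
For some $\eps>0$, this is positive on $(-\infty,\eps]\setminus\{0\}$, and its zero at 0 is nondegenerate.

Cut $d_1$ off smoothly to the right of $\eps$, which does not change $Kd_1$ on $(-\infty,\eps]$. Add a small positive multiple of a fixed probe. The image under $K$ now has positive limits at $\pm\infty$, and it is positive outside $\{0\}\cup[\eps,u_1]$ for some $u_1$. Next add a large multiple of a nonnegative function in $C_c^\infty(0,\infty)$ that is positive on $[\eps/2,u_1]$. Since $k>0$ near 0, the image becomes a well.

Finally, cut $d_1$ off far to the left, where it is exponentially small together with its derivatives, and apply (S). We obtain a probe with $d(0)$ arbitrarily close to $d_1(0)$ and $d(\infty)$ arbitrarily small. Rescale it. The argument for the other sign is the same.
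\end{proof}

We can now prove the characterization.

\begin{thm}\label{thm:iff}
The algorithm converges to the optimal values with probability 1, for every problem satisfying Assumption \ref{as:proper} and every schedule, if and only if $\Psi''$ is completely monotone. If $\Psi''$ is not completely monotone, then for every $\eps>0$ the algorithm fails on some such problem under a schedule with $\lim_jt_{j+1}/t_j<1+\eps$.
\end{thm}

\begin{proof}
Sufficiency is Theorem \ref{thm:conv}. Suppose that $\Psi''$ is not completely monotone, and let $d$ be a probe with $d(0)=-1$.

\emph{Step 1: two periodic sequences.} Consider small $h>0$ such that $k$ is continuous at every $jh$. Put $k_j=k(jh)/\sum_{i\ge1}k(ih)$ for $j\ge1$. As $h\to0$, the functions $\sum_jk_jd(\cdot-jh)$ converge to $Kd$ in $C^2(\R)$. By (S), we can fix $h<\log(1+\eps)$ and adjust $d$ so that $\sum_jk_jd(\cdot-jh)$ is a well and $d(0)=-1$.

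For a function $D$ on $\Z_m$, write $K_hD(r)=\sum_jk_jD(r-j)$ and $\osc D=\max D-\min D$. Sample $d$ at the points $rh$, $|r|\le m/2$, and extend periodically. The effect of the periodic extension on the convolution tends to 0 uniformly as $m\to\infty$. After subtracting a small constant and rescaling, we get, for all large $m$, a function $D$ with
\[
D(0)=-1,\qquad K_hD(0)=0,\qquad K_hD(r)\ge c\quad(r\ne0),\qquad\osc D\le C .
\]
Here $c,C>0$ do not depend on $m$. Put $\eta_0=1/(2C(1+C))$ and $\eps_m=\sum_{j\ge1}k_{jm}$. Fix $m$ so large that $\eps_m<\min(\eta_0c,1/(2C))$, and define
\[
D^-=D/C,\qquad D^+=1_{\{0\}}+\eta_0D-\eps_m .
\]
Both $K_hD^+$ and $K_hD^-$ vanish at 0 and are positive elsewhere. Moreover,
\[
\Delta:=D^+(0)-D^-(0)=1-\eta_0-\eps_m+1/C>1+\eta_0C\ge\osc D^\pm .
\]
Choose $\alpha<1$ with $\osc D^\pm\le\alpha\Delta$.

\emph{Step 2: the problem.} The states are the subsets $x$ of $\Z_m$, and the actions are the elements $a$ of $\Z_m$. Let $D_{x,a}=D^+(\cdot-a)$ if $a\in x$, and $D_{x,a}=D^-(\cdot-a)$ otherwise. Action $a$ at $x$ costs $g(x,a)=\min D_{x,a}-\alpha D^-(0)$. With probability $1-\alpha$ it terminates. Otherwise it leads to a random subset $x'$, which contains each $r$ independently with probability $(D_{x,a}(r)-\min D_{x,a})/(\alpha\Delta)$.

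For $U^r(x)=D^-(0)+\Delta1_{\{r\in x\}}$, these definitions give
\begin{equation}\label{eq:cube}
g(x,a)+\alpha\,\mathbb E\,U^r(x')=D_{x,a}(r).
\end{equation}
Since $D_{x,r}(r)=U^r(x)$, the policy that always plays $r$ has value $U^r$. It is not optimal, because $U^{r+1}(\{r\})<U^r(\{r\})$. By (\ref{eq:cube}), at the vector $\sum_jk_jU^{r-j}$ action $a$ is evaluated as $K_hD^\pm(r-a)$. So $r$ is the unique greedy action at every state.

\emph{Step 3: the schedule.} Let $\Sch$ consist of the distinct integers $\lceil e^{lh}\rceil$, $l\ge0$. Call $[t_l,t_{l+1})$ batch $l$. For each $j\ge1$,
\[
\frac{t_{l-j+1}-t_{l-j}}{t_l}\,w(t_{l-j}/t_l)\to(e^h-1)k(jh)\qquad(l\to\infty),
\]
and the left side is $O(e^{-\kappa jh})$ uniformly in $l$. So (\ref{eq:mass}) holds, and the total weights at time $t_l$ of the batches $l-j$ converge to $(k_j)$ in $\ell^1$. Put $U_s^\circ=U^l$ on batch $l$. For small $\eta$ and large $N$, induction shows that the only $\eta$-greedy policy at time $t_l\ge N$ is the one that always plays $l\bmod m$. The problem is a trap, and Lemma \ref{lem:trap} applies.
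\end{proof}

\section{The case with policy improvement after every episode}\label{sec:every}

In this section $\Sch=\{1,2,\dots\}$, and neither $\Psi''$ nor $-\Psi''$ is completely monotone. Riemann sums and Assumption \ref{as:w} give (\ref{eq:mass}), as well as
\begin{equation}\label{eq:riemann}
\sum_{s<t}\gamma_{ts}f(\log(t/s))\to\int_0^\infty k(v)f(v)\,dv
\end{equation}
for piecewise continuous $f$ of polynomial growth.

We construct a problem in which the values of the greedy policies travel around a closed curve, periodically in $\log t$. We first find the states and the curve. We then choose the actions so that all states read the same phase from the current estimate. Finally, we show that the motion of this phase is stable.

\subsection{The states}

Let $V_L$ be the space of real trigonometric polynomials on $\mathbb T=\R/L\Z$ with angular frequencies at most $L$. Write $d^\theta=d(\cdot-\theta)$. Let $\mathcal P_L$ be the set of $d\in V_L$ for which $Kd$ is a well on $\mathbb T$. It is a convex cone, and it is open in the subspace $\{Kd(0)=(Kd)'(0)=0\}$.

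Given $d\in\mathcal D$, extend its restriction to $[-L/2,L/2]$ periodically and keep the Fourier terms in $V_L$. Call the result $d_L$. The Fourier transform of $d-d(\infty)$ decays rapidly and $k$ is integrable, so
\begin{equation}\label{eq:approx}
d_L-d\to0\quad\text{and}\quad Kd_L-Kd\to0\qquad\text{in }C^2[-L/2,L/2]\text{ as }L\to\infty .
\end{equation}
If $d$ is a probe, the argument for (S) shows that $d_L\in\mathcal P_L$ after a shift and the subtraction of a constant, both tending to 0.

The following lemma is proved in Appendix \ref{app:sep}. It uses probes of both signs.

\begin{lem}\label{lem:sep}
The following holds for all large $L$. For each linear functional $\xi\ne0$ on $V_L$ with $\xi(1)=0$, there is $r\in V_L$ such that, for every $\theta\in\mathbb T$, some $d\in\mathcal P_L$ satisfies $d(0)=r(\theta)$ and $\xi(d^\theta-r)<0$.
\end{lem}

Each state will be a polynomial, namely its own value as a function of the phase. Let $V_L^0$ be the subspace of polynomials with mean zero.

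\begin{lem}\label{lem:states}
For all large $L$, there are a finite set $S=-S$ spanning $V_L^0$, a number $\alpha\in(0,1)$, and affine functions
\[
\ell^x_\theta(J)=g_\theta(x)+\sum_{x'\in S}P_\theta(x,x')J(x'),\qquad x\in S,\ \theta\in\mathbb T,
\]
with the following properties. They are smooth in $\theta$, and $P_\theta$ has positive entries and row sums $\alpha$. With $U(u)=(x(u))_{x\in S}$ and $\zeta=KU$,
\begin{equation}\label{eq:planes}
\ell^x_\theta(U(\theta))=x(\theta),\qquad\text{and}\qquad\ell^x_\theta(\zeta(u))-\ell^x_u(\zeta(u))\ \text{ is a well as a function of }u-\theta .
\end{equation}
\end{lem}

\begin{proof}
Use the $L^2$ inner product, and let $|y|$ denote the norm of the mean-zero part of $y\in V_L$. For a unit vector $x\in V_L^0$, apply Lemma \ref{lem:sep} to $\xi=\langle x,\cdot\rangle$. Fix $d^+\in\mathcal P_L$ with $d^+(0)=1$. If $d$ works at $\theta$, then $d+(r(\theta')-r(\theta))d^+$ works at all nearby $\theta'$. The requirements on $d$ are convex. A partition of unity therefore gives a smooth family $d_\theta\in\mathcal P_L$ with $d_\theta(0)=r(\theta)$, such that $y_\theta=d_\theta(\cdot-\theta)-r$ satisfies $\langle x,y_\theta\rangle<0$ for all $\theta$.

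The same family works for nearby $x$. By compactness, finitely many families serve all unit vectors, with $\langle x,y_\theta\rangle$ bounded away from 0. Multiply all the functions $r$ and $d_\theta$ by a small positive number. Then there is $\alpha\in(0,1)$ with $|x+y_\theta|\le\alpha^2$ for all unit $x$ and all $\theta$.

Choose a finite symmetric set $S$ of unit vectors whose convex hull contains the closed ball of radius $\alpha$ in its interior. Interior points of the hull have positive barycentric coordinates. These can be chosen locally affine, and hence globally smooth by a partition of unity. Applying this to the mean-zero part of $(x+y_\theta)/\alpha$ gives
\[
x+y_\theta=g_\theta(x)+\sum_{x'\in S}P_\theta(x,x')\,x' .
\]
Thus $\ell^x_\theta(U(u))=x(u)-r(u)+d_\theta(u-\theta)$. Setting $u=\theta$ proves the first claim in (\ref{eq:planes}). Applying $K$ shows that the difference in (\ref{eq:planes}) equals $Kd_\theta(u-\theta)$.
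\end{proof}

\subsection{The phase and the actions}

Fix $v_0>0$ such that $k$ is positive and continuous on $(0,v_0]$, and let $k_0=\int_0^{v_0}k$. Let $\gamma'_{ts}$ be the weights $\gamma_{ts}$ restricted to $\log(t/s)\le v_0$ and normalized to have sum 1. The next lemma is proved in Appendix \ref{app:avg}.

\begin{lem}\label{lem:osc}
There is $C_1\ge1$, depending only on $k$ and $v_0$, such that the following holds for large $N$. Suppose that $y_s=0$ for $s<N$, and that $|y_t-\sum_s\gamma'_{ts}y_s|\le e$ for $N\le t\le t'$. Then $|y_s-y_{s'}|\le C_1e$ whenever $s,s'\le t'$ and $|\log(s/s')|\le v_0$.
\end{lem}

We will use a polynomial $\varphi\in V_L$ with
\begin{equation}\label{eq:phi}
\int_0^\infty k\varphi=0,\qquad\int_0^\infty k(v)\Big(1+\frac v{v_0}\Big)\big|\varphi'(v)-1_{[0,v_0]}(v)\big|\,dv<\eps_0:=\frac{k_0}{24C_1}.
\end{equation}
To obtain one, smooth the function $\min(v-v_0,0)$ and cut it off on the negative axis, so that the inequality holds. Then apply (\ref{eq:approx}) and subtract a constant. Fix $L$ so large that $\varphi$ exists and Lemma \ref{lem:states} holds.

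Let $E=\{J\in\R^S:\sum_xJ(x)=0\}$, and let $\pi$ be the orthogonal projection onto $E$. Since $S=-S$, the curves $U$ and $\zeta$ lie in $E$. Since $S$ spans $V_L^0$, there are affine functions $\lambda[y]$ on $E$, depending linearly on $y\in V_L$, with
\[
\lambda[y](U(u))=y(u),\qquad\text{and hence}\qquad\lambda[y](\zeta(u))=Ky(u).
\]
Taking $y=d^\theta$ with $d\in\mathcal P_L$ shows that $\zeta$ is injective on $\mathbb T$. Taking $y=(d')^\theta$ shows that $\zeta'(\theta)\ne0$. So $\Gamma=\zeta(\mathbb T)$ is an embedded circle.

By (\ref{eq:phi}), the function $\lambda[\varphi(\theta-\cdot)](\zeta(u))$ vanishes at $\theta=u$, where its $\theta$-derivative is $\int k\varphi'>0$. The implicit function theorem gives a smooth map $\Theta$, from a neighborhood of $\Gamma$ in $E$ to $\mathbb T$, with
\begin{equation}\label{eq:Theta}
\Theta(\zeta(\theta))=\theta,\qquad\lambda[\varphi(\Theta(J)-\cdot)](J)=0 .
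\end{equation}

\begin{lem}\label{lem:actions}
There is a compact neighborhood $\mathcal N$ of $\Gamma$ in $E$ with the following property. For every $\eps>0$, there are a discounted problem on $S$ and $\eta>0$ such that, whenever $\pi J\in\mathcal N$ and $\mu$ is $\eta$-greedy for $J$, the policy $\mu$ is nonoptimal and
\[
|\pi J^\mu-U(\Theta(\pi J))|\le\eps .
\]
\end{lem}

\begin{proof}
We work in $E$, near $\Gamma$. For smooth $f$, write $Df(J)=\nabla f(J)\cdot(U(\Theta(J))-J)$. Then $(f+Df)(J)$ is the value at $U(\Theta(J))$ of the tangent plane of $f$ at $J$.

We use one consequence of the chain rule twice. Let $\ell_\theta$ be a smooth family of affine functions such that $\theta\mapsto\ell_\theta(\zeta(u))$ is minimal at $\theta=u$. Then $J\mapsto\ell_{\Theta(J)}(J)$ has tangent plane $\ell_\theta$ at $\zeta(\theta)$.

\emph{Step 1: extension off the curve.} Take $d\in\mathcal P_L$ with $d(0)=1$, and put $h(J)=\lambda[d^{\Theta(J)}](J)$. On $\Gamma$ we have $h=0$ and $Dh=1$. So near $\Gamma$, the set $\{h=0\}$ is a hypersurface transversal to the vector field $D$. For each $x\in S$, the method of characteristics gives a smooth function $F^x$ near $\Gamma$ with
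\[
F^x+DF^x=x\circ\Theta,\qquad F^x(J)=\ell^x_{\Theta(J)}(J)\quad\text{on }\{h=0\}.
\]
By (\ref{eq:planes}), the function $J\mapsto\ell^x_{\Theta(J)}(J)$ satisfies the same differential equation at the points of $\Gamma$. The two functions therefore have equal gradients on $\Gamma$. So $F^x$ has tangent plane $\ell^x_\theta$ at $\zeta(\theta)$.

\emph{Step 2: concavity.} By (\ref{eq:planes}), $(\ell^x_\theta-F^x)(\zeta(u))$ is a well in $u-\theta$. Hence the Hessian of $F^x$ at $\zeta(\theta)$ is strictly negative in the direction $\zeta'(\theta)$. The function $q(J)=|J-\zeta(\Theta(J))|^2$ vanishes on $\Gamma$ together with its gradient. Its Hessian there is positive semidefinite, with kernel spanned by $\zeta'$. By compactness, for large $\Lambda$ all the functions $G^x=F^x-\Lambda q$ have negative definite Hessians on $\Gamma$.

Let $G^x_a$ be the tangent plane of $G^x$ at $a$. On a small enough compact neighborhood $\mathcal N$ of $\Gamma$,
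\begin{equation}\label{eq:dom}
G^x_a(J)>G^x(J)\qquad\text{for all distinct }a,J\in\mathcal N .
\end{equation}
Otherwise, a sequence of violating pairs would converge to a pair of points of $\Gamma$. Equal limits contradict local strict concavity, and distinct limits contradict (\ref{eq:planes}). We also have
\begin{equation}\label{eq:newton}
G^x_a(U(\Theta(a)))=x(\Theta(a))+e(a),\qquad e=-\Lambda(q+Dq).
\end{equation}
The function $e$ does not depend on $x$, and it vanishes on $\Gamma$. Since $S=-S$ spans $V_L^0$, the number $c_0=\min_\theta\max_xx(\theta)$ is positive. Shrink $\mathcal N$ so that $|e|<(1-\alpha)c_0/4$ on it.

\emph{Step 3: a finite problem.} Each $G^x_a$ is the restriction to $E$ of a unique function $g(x,a)+\sum_{x'}P_{xx'}(a)J(x')$ with $\sum_{x'}P_{xx'}(a)=\alpha$. The $P_{xx'}(a)$ are continuous in $a$ and positive on $\Gamma$. Shrink $\mathcal N$ so that they are positive on $\mathcal N$. Any finite net $A\subset\mathcal N$ is then the action set of a discounted problem.

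Adding a multiple of $\one$ to $J$ does not affect greediness, so let $J\in\mathcal N$. Let $\mu$ be $\eta$-greedy for $J$. As $\eta$ and the mesh of $A$ tend to 0, inequality (\ref{eq:dom}) and compactness force $\mu(x)\to J$, uniformly in $x$, $J$ and $\mu$. By (\ref{eq:newton}), $T_\mu U(\Theta(J))=U(\Theta(J))+e(J)\one+o(1)$. Hence
\[
J^\mu=U(\Theta(J))+\frac{e(J)}{1-\alpha}\one+o(1).
\]
Make the error term smaller than $\min(\eps,c_0/4)$. This gives the stated estimate, and it shows that $J^\mu$ has a component larger than $c_0/2$. On the other hand, each $x$ has mean zero, so $x(\theta)\le0$ for some $\theta$. A greedy policy for $\zeta(\theta)$ then shows that $J^*(x)<c_0/2$. Thus $\mu$ is not optimal.
\end{proof}

\subsection{Stability of the cycle}

\begin{thm}\label{thm:every}
Suppose that neither $\Psi''$ nor $-\Psi''$ is completely monotone. Then the algorithm with policy improvement after every episode fails on a problem satisfying Assumption \ref{as:proper}.
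\end{thm}

\begin{proof}
Take a small $\eps>0$, and use the problem of Lemma \ref{lem:actions} with tolerance $\eps^2$. We show that it is a trap with $U_s^\circ=U(\log s)$. The constants in $O(\cdot)$ below may depend on $S$, $\Theta$ and $\varphi$, but not on $\eps$, $N$ or $t$. Given $\eps$, we take $N$ so large that the errors from (\ref{eq:riemann}) are at most $\eps^2$ for $t\ge N$.

Put $y_s=0$ for $s<N$. We prove by induction on $t\ge N$ that $\pi\bar J_t\in\mathcal N$, and that $\Theta(\pi\bar J_t)=\log t+y_t\pmod L$ for a real number $y_t$ with
\[
e_t:=\Big|y_t-\sum_s\gamma'_{ts}y_s\Big|\le\eps/C_1 .
\]
Assume this for all earlier times, and write $v_s=\log(t/s)$. By Lemma \ref{lem:actions},
\begin{equation}\label{eq:Jbar}
\pi\bar J_t=\sum_{s<t}\gamma_{ts}U(\log t-v_s+y_s)+O(\eps^2).
\end{equation}
By Lemma \ref{lem:osc}, the sequence $(y_s)_{s<t}$ varies by at most $\eps$ on each interval of logarithmic length $v_0$. Chaining such intervals gives $|y_s-y_{t-1}|\le2\eps(1+v_s/v_0)$. The convergence in (\ref{eq:riemann}) is uniform over the translates of $U$. Hence
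\[
\pi\bar J_t=\zeta(\log t+y_{t-1})+O(\eps).
\]
For small $\eps$, this point lies in $\mathcal N$, and we can choose $y_t$ with $y_t-y_{t-1}=O(\eps)$.

Substituting (\ref{eq:Jbar}) into (\ref{eq:Theta}) gives $\sum_s\gamma_{ts}\varphi(v_s+y_t-y_s)=O(\eps^2)$. We have $\int k\varphi=0$, and $\sum_s\gamma_{ts}(1+v_s)^2$ is bounded. Taylor's formula therefore yields
\[
\sum_s\gamma_{ts}\varphi'(v_s)(y_t-y_s)=O(\eps^2).
\]
Since $|\sum_s\gamma'_{ts}y_s-y_{t-1}|\le\eps$, we also have $|y_t-y_s|\le(e_t+3\eps)(1+v_s/v_0)$. Replace $\varphi'$ by $1_{[0,v_0]}$ in the last display, and estimate the difference by (\ref{eq:phi}) and (\ref{eq:riemann}). This gives
\[
\frac{k_0}2e_t\le\eps_0(e_t+3\eps)+O(\eps^2).
\]
As $\eps_0\le k_0/4$, it follows that $e_t\le12\eps_0\eps/k_0+O(\eps^2)=\eps/(2C_1)+O(\eps^2)$. For small $\eps$, this closes the induction.

Thus $\pi\bar J_t\in\mathcal N$ for all $t\ge N$, and by Lemma \ref{lem:actions} no $\mu_t$ with $t\ge N$ is optimal. Lemma \ref{lem:trap} completes the proof.
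\end{proof}

\section{Illustrative examples}\label{sec:ex}

\begin{cor}[Sliding windows]
Suppose that $w$ vanishes near 0. This includes the plain average over the episodes $s\ge x_0t$, for any $x_0\in(0,1)$. Then the algorithm with improvement after every episode fails on a problem in which all policies are proper.
\end{cor}

\begin{proof}
Combine Lemma \ref{lem:scale}(1) and Theorem \ref{thm:every}.
\end{proof}

\begin{cor}[Ces\`aro and H\"older weights]
Let $\delta>0$, and let $w(x)=\delta(1-x)^{\delta-1}$ or $w(x)=(\log(1/x))^{\delta-1}/\Gamma(\delta)$. Convergence holds for all problems with proper policies and all schedules if and only if $1\le\delta\le2$. For $\delta>2$, the algorithm can fail with improvement after every episode.
\end{cor}

\begin{proof}
For the second family, $\Psi(z)=(1+z)^\delta$, so $\Psi''(z)=\delta(\delta-1)(1+z)^{\delta-2}$. For the first, $\Psi(z)=\Gamma(z+1+\delta)/(\Gamma(1+\delta)\Gamma(z+1))$. This gives $\Psi''=1$ when $\delta=2$, and
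\[
\Psi''(z)=-\frac{\sin\pi\delta}{\pi}\int_0^\infty\frac{u^2e^{-zu}}{(e^u-1)^{1+\delta}}\,du\qquad(-1<\delta<2).
\]
Indeed, for $-1<\delta<0$ this is the beta integral differentiated twice, and both sides are analytic in $\delta$. In both families, $\Psi''$ is thus completely monotone for $1\le\delta\le2$ and negative for $0<\delta<1$. For $\delta>2$, $\Psi$ grows like $z^\delta$, whereas complete monotonicity of either $\Psi''$ or $-\Psi''$ forces $\Psi(z)=O(z^2)$. Apply Theorems \ref{thm:iff} and \ref{thm:every}.
\end{proof}

The general constructions use many states, but the mechanism is already visible with four.

\begin{exmp}
Let $t_j=2^j$, and let $w(x)=1/(x\log5)$ on $[1/5,1)$ and $w=0$ elsewhere. The algorithm then gives equal total weight to the last two batches. Take $S=A=\Z_4$.
\begin{itemize}
\item At state $x$, action $a=x$ costs 2. It leads to $x$ and $x+1$ with probabilities $13/15$ and $1/15$.
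\item An action $a\ne x$ costs $-1$. It leads to $a$, $a+1$ and $a+3$ with probabilities $1/15$, $7/15$ and $6/15$.
\end{itemize}
Every step terminates with probability $1/15$, so $J^*=-15\cdot\one$. The policy that always plays $r$ has value $U^r=15\cdot1_{\{r\}}$. At the vector $(U^2+U^3)/2$, the actions are evaluated as follows:
\[
\begin{array}{c|cccc}
&a=0&a=1&a=2&a=3\\\hline
\text{at the state }x=a&2&5/2&9&17/2\\
\text{at a state }x\ne a&2&5/2&3&5/2
\end{array}
\]
Action 0 is the unique greedy action at every state. By rotational symmetry, the policies $r-2$ and $r-1$ are always followed by the policy $r$, so the problem is a trap. With exact evaluations, policy iteration converges if it uses the last evaluation, and also if it uses the mean of all of them. Here it cycles if it uses the mean of the last two.
\end{exmp}

\section{Conclusions}\label{sec:con}

We characterized the weights $w(s/t)$ for which initial-visit MCES is guaranteed to converge on stochastic shortest path problems with proper policies. Consistency of the average for each fixed policy is not enough. The average must also satisfy a maximum principle, and this singles out scale functions. No such weight ever discards a return completely.

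Several questions remain. Our necessity proof uses batches when $-\Psi''$ is completely monotone and nonzero, as it is for Ces\`aro weights of order below 1. For these weights we do not know whether improvement after every episode restores convergence. For all other weights, Theorems \ref{thm:conv} and \ref{thm:every} settle that case. We have not estimated the probability of failure, or how close to 1 the discount factor of a trap must be. Finally, as in \cite{liu}, we have not treated first-visit or every-visit updates.

\appendix

\section{A Separation Argument}\label{app:sep}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
By Lemma \ref{lem:probe} and (\ref{eq:approx}), for large $L$ there are $d^\pm\in\mathcal P_L$ with $d^\pm(0)=\pm1$ and $\norm{d^\pm}_\infty\le C$. The constant $C$ does not depend on $L$.

\emph{Step 1: duality.} Call $(\theta,b)\in\mathbb T\times\R$ a \emph{barrier} for $\xi$ if
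\[
\xi(d^\theta)\ge b\,d(0)\qquad\text{for all }d\in\mathcal P_L .
\]
Testing with $d^\pm$ shows that the barriers form a compact set. For fixed $\theta$, the function
\[
v\mapsto\inf\{\xi(d^\theta):d\in\mathcal P_L,\ d(0)=v\}
\]
is convex, positively homogeneous and nowhere $+\infty$ on $\R$. So either it is identically $-\infty$, or it equals the maximum of $bv$ over the barriers $(\theta,b)$. It is therefore enough to find $r\in V_L$ with $\xi(r)>b\,r(\theta)$ for every barrier.

Suppose that no such $r$ exists. By separation, 0 lies in the convex hull of the functionals $\xi-b\,\delta_\theta$, where $\delta_\theta$ denotes evaluation at $\theta$. Thus there are finitely many barriers $(\theta_i,b_i)$ and probabilities $p_i$ such that $\xi$ is integration against the measure
\[
m_L=\sum_ip_ib_i\delta_{\theta_i}.
\]
We have $\sum_ip_ib_i=\xi(1)=0$. Rescale $\xi$ so that $\sum_ip_i|b_i|=2$. Testing with $d^\pm$ gives $|b_i|\le2C$. The positive terms $p_ib_i$ sum to 1, so
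\begin{equation}\label{eq:pos}
\sum_{b_i>0}p_i\ge\frac1{2C}.
\end{equation}
Some $|b_i|$ is at least 2. Rotate the circle so that the corresponding $\theta_i$ is 0, and identify $\mathbb T$ with $[-L/2,L/2)$.

\emph{Step 2: passage to the line.} Suppose that the lemma is false along a sequence $L\to\infty$. Pass to a subsequence along which $m_L$ converges vaguely to a finite signed measure $m$ on $\R$. Call $(u,b)\in\R^2$ a \emph{limit pair} if it is a subsequential limit of pairs $(\theta_i,b_i)$. Each $m_L$ has total mass zero and total variation at most 2. Hence (\ref{eq:approx}) gives
\begin{equation}\label{eq:star}
\int\big(d(v-u)-d(\infty)\big)\,m(dv)\ge b\,d(0)\qquad\text{for all probes $d$ and limit pairs }(u,b).
\end{equation}
Every $u\in\supp m$ belongs to a limit pair. There is also a limit pair $(0,b)$ with $|b|\ge2$. Since there are probes with $d(0)=1$ and with $d(0)=-1$, it follows that $m\ne0$.

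\emph{Step 3: the limit is a single negative atom.} Fix $u\in\supp m$. We apply (\ref{eq:star}) to three kinds of probes.
\begin{enumerate}
\item[(i)] The probes of Lemma \ref{lem:probe}(1) give $m(\R)\le0$, by dominated convergence.
\item[(ii)] A probe remains a probe when any nonnegative function in $C_c^\infty(0,\infty)$ is added to it. Hence $m\ge0$ on $(u,\infty)$.
\item[(iii)] Extend $k$ by zero to the negative axis. If $v\ne0$ and $k$ is $C^2$ near $-v$, then $m(\{u+v\})=0$.
\end{enumerate}
To prove (iii), take a probe $d$ and any $f\in C_c^\infty(\R)$, and put $f_j(y)=f(j(y-v))$. Then $Kf_j\to0$ uniformly, because $k$ is integrable. Also $Kf_j\to0$ in $C^2$ near 0, because $k$ is $C^2$ near $-v$. Let $c_j=-(Kf_j)'(0)/(Kd)''(0)$, which tends to 0. By (S), there are $c_j'\to0$ such that $d+f_j+c_jd'-c_j'$ is a probe for large $j$. In the limit, (\ref{eq:star}) holds with $f(0)\,m(\{u+v\})$ added to its left side. Since $f(0)$ is arbitrary, (iii) follows.

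By (i) and $m\ne0$, the negative part of $m$ is nonzero. By (ii), $\supp m$ has a least point $u_0$, and the negative part is an atom $c\,\delta_{u_0}$ with $c>0$. By (iii) at $u=u_0$, there are no other atoms. By (iii) at any other $u\in\supp m$, the number $u-u_0$ is one of the finitely many points near which $k$ is not $C^2$. So $\supp m$ is finite, and $m=-c\,\delta_{u_0}$.

\emph{Step 4: contradiction.} Apply (\ref{eq:star}) at $u_0$ to probes with $d(0)=-1$ and $d(\infty)\to0$. This shows that every limit pair $(u_0,b)$ has $b\ge-c$. So for each $\eps>0$ there is a neighborhood of $u_0$ such that, for large $L$, every pair with $\theta_i$ in it has $b_i\ge-c-\eps$. Integrate $m_L$ against a continuous function with values in $[0,1]$ that is supported in this neighborhood and equals 1 at $u_0$. In the limit,
\[
c\le(c+\eps)\liminf_L\sum_{b_i<0}p_i .
\]
Hence $\sum_{b_i<0}p_i\to1$, which contradicts (\ref{eq:pos}).
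\end{proof}

\section{Perturbed Averaging}\label{app:avg}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
We use a Doeblin-type argument. Extend $y$ beyond $t'$ by $y_t=\sum_s\gamma'_{ts}y_s$. Divide time into the blocks
\[
I_j=\{s:\ j\le(4/v_0)\log(s/N)<j+1\},\qquad j\in\Z .
\]
For $t\in I_j$ with $j\ge0$, the distribution $\gamma'_{t\cdot}$ is supported on $I_{j-4}\cup\dots\cup I_j$. The kernel $k$ is bounded below on $[v_0/4,v_0]$. So for large $N$, this distribution dominates $c$ times the uniform distribution on $I_{j-2}$, and also $c$ times the uniform distribution on $I_{j-3}$. Here $c\in(0,1)$ depends only on $k$ and $v_0$.

Let $M_j$ and $m_j$ be the maximum and minimum of $y$ on $I_{j-4}\cup\dots\cup I_{j-1}$. Induction within $I_j$ gives $y\le M_j+e/c$ there, because $cM_j+(1-c)(M_j+e/c)+e=M_j+e/c$. Repeating this, and arguing symmetrically from below,
\begin{equation}\label{eq:nine}
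m':=m_j-5e/c\le y\le M_j+5e/c=:M'\qquad\text{on }I_{j-4}\cup\dots\cup I_{j+4}.
\end{equation}
Let $\bar y$ be the mean of $y$ on $I_{j-1}$. On $I_{j+1}\cup I_{j+2}$ we have $y\le M'-c(M'-\bar y)+e$. Using this bound once more gives $y\le M'-c^2(M'-\bar y)+2e$ on $I_{j+1}\cup\dots\cup I_{j+4}$. Similarly, $y\ge m'+c^2(\bar y-m')-2e$ there. Therefore
\[
M_{j+5}-m_{j+5}\le(1-c^2)(M_j-m_j+10e/c)+4e .
\]
Since $M_0=m_0=0$, we get $M_j-m_j\le14e/c^3$ for $j=0,5,10,\dots$. An interval of logarithmic length $v_0$ meets at most five consecutive blocks. Either it lies before $N$, where $y=0$, or it is covered by (\ref{eq:nine}) for one of these $j$. The lemma follows with $C_1=24/c^3$.
\end{proof}

\end{document}
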